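# Strong convergence and its failure for a moving-anchor shrinking projection algorithm on linear split variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial shrinking projection algorithm of Zhou, Tan and Li in which the current iterate, rather than the initial point, is projected onto all previously constructed half-spaces. For a linear maximal monotone operator, we prove strong convergence under arbitrary bounded inertia whenever the operator is sectorial. This is sharp. For every compact skew-adjoint operator of infinite rank whose consecutive singular values have ratios bounded away from zero, we construct an initial point and resolvent parameters $\beta_n\ge1$ for which the iterates converge weakly to zero but keep almost all of their norm. The proximal point algorithm converges strongly on the same data. Retaining valid half-spaces can therefore destroy strong convergence, even for a bilinear saddle point problem.

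## 1 Introduction

The split variational inclusion problem (for short, SVIP) [2, 3] asks for a zero of one maximal monotone operator whose image under a bounded linear map is a zero of another. A standard way to obtain strong convergence for it is the shrinking projection method [4], which projects a fixed anchor $x_1$ onto a decreasing sequence of sets $C_n$ containing the solutions.

Zhou, Tan and Li [1, Algorithm 3.3] proposed moving the anchor, that is, setting $x_{n+1}=P_{C_{n+1}}x_n$. This variant was clearly the fastest in their experiments, and [1, Theorem 3.3] asserts its strong convergence. The proof uses the inequality $\|x_n-x_1\|\le\|p-x_1\|$ for solutions $p$, which is justified only for a fixed anchor.

Failure on a nonlinear problem would be unsurprising. It occurs for averaged iterations [5], the proximal point algorithm [6] and alternating projections [7], and it was recently established for the Douglas–Rachford algorithm with normal cones [8] and for FISTA [9].

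For linear problems the known results point the other way. The proximal point algorithm [10], averaged iterations [11] and FISTA for affinely constrained quadratic minimization [12] all converge strongly. Closest to our setting, Pang [13] gave conditions under which alternating projections onto affine subspaces, accelerated by stored supporting hyperplanes, converge strongly. The linear counterexamples of Paszkiewicz [14] and of Kopecká and Müller [15] rely on irregular switching among several noncommuting projections.

This suggests the following question: *for a single linear operator, can keeping the old half-spaces destroy the strong convergence that holds when they are discarded?* Our answer has two parts. It cannot for sectorial operators (Theorem 3.1). It can for a large class of skew-adjoint operators, the limiting case of the sector condition (Theorem 3.2). We know of no earlier example of this effect.

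Section 2 states the problem and the tools. Section 3 proves the two theorems, Section 4 applies them to saddle point and minimization problems, and Section 5 concludes.

## 2 State of problem and preliminaries

### 2.1 Linear split variational inclusion problem

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $B_1,B_2$ maximal monotone operators on $H_1,H_2$. The SVIP is to find $x^*$ with $0\in B_1x^*$ and $0\in B_2Ax^*$. Starting from $x_0,x_1\in H_1$ and $C_1=H_1$, Algorithm 3.3 of [1] computes
$$
\begin{aligned}
&z_n=x_n+\alpha_n(x_n-x_{n-1}),\quad g_n=(I-J^{B_2}_{\beta_n})Az_n,\quad u_n=J^{B_1}_{\beta_n}(z_n-\gamma_nA^*g_n),\\
&C_{n+1}=\{x\in C_n:\|u_n-x\|^2\le\|z_n-x\|^2-\gamma_n(2\|g_n\|^2-\gamma_n\|A^*g_n\|^2)\},\\
&x_{n+1}=P_{C_{n+1}}x_n .
\end{aligned}
$$
Here $J^B_\beta=(I+\beta B)^{-1}$ and $\gamma_n=\sigma_n\|g_n\|^2/\|A^*g_n\|^2$ with $\sigma_n\in(0,2)$, or $\gamma_n=0$ if $g_n=0$.

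We take $H_1=H_2=H$, $A=I$, $B_1=0$ and $B_2=B$ linear, so that the solution set is $\Omega=\ker B$. Put $y_n=J^B_{\beta_n}z_n$. On expanding the squares, the inequality defining $C_{n+1}$ becomes $\langle x-y_n,z_n-y_n\rangle\le0$, whatever the value of $\sigma_n$. This is the separating half-space used by Solodov and Svaiter [16].

### 2.2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The projection onto a nonempty closed convex set $C$ satisfies
$$
\|P_Cx-w\|^2+\|x-P_Cx\|^2\le\|x-w\|^2\qquad(w\in C).\tag{2.1}
$$

**Definition 2.1.** A linear monotone operator $B$ is *sectorial* if, for some $K>0$,
$$
|\langle Bx,y\rangle|\le K\langle Bx,x\rangle^{1/2}\langle By,y\rangle^{1/2}\qquad(x,y\in\mathcal D(B)).
$$

Equivalently, the numerical range of its complexification lies in a sector of half-angle less than $\pi/2$ about the positive axis. Self-adjoint monotone operators are sectorial with $K=1$.

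**Lemma 2.1** ([10]). If $B$ is linear and maximal monotone, $\beta_n>0$ and $\sum\beta_n^2=\infty$, then the sequence $x_{n+1}=J^B_{\beta_n}x_n$ converges strongly to $P_{\ker B}x_1$.

**Lemma 2.2** (von Neumann's minimax theorem for symmetric games). For every real skew-symmetric matrix $(a_{li})$ there is a probability vector $(p_l)$ with $\sum_lp_la_{li}\ge0$ for all $i$.

## 3 The shrinking projection algorithm with a moving anchor

We assume the following conditions.

- **(C1)** $B:\mathcal D(B)\subset H\to H$ is linear and maximal monotone.
- **(P1)** $\{\alpha_n\}\subset\mathbb R$ is bounded and $\inf_n\beta_n>0$.

The lower bound on $\beta_n$ is not imposed in [1]. It excludes the trivial failures caused by vanishing steps. By Section 2.1, the algorithm takes the following form.

**Algorithm M.** Given $x_0,x_1\in H$ and $C_1=H$, compute for $n\ge1$
$$
\left\{\begin{aligned}
&z_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=J^B_{\beta_n}z_n,\\
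&C_{n+1}=\{x\in C_n:\langle x-y_n,By_n\rangle\le0\},\\
&x_{n+1}=P_{C_{n+1}}x_n .
\end{aligned}\right.
$$

The point $y_n$ is the projection of $z_n$ onto the newest half-space. Hence, if $\alpha_n=0$ and the older half-spaces are discarded, one obtains exactly the proximal point algorithm.

**Lemma 3.1.** Under (C1) and (P1), we have $\Omega\subset C_n$, $x_n-y_n\to0$, $By_n\to0$ and $x_n\rightharpoonup P_\Omega x_1$.

*Proof.* Monotonicity gives $\Omega\subset C_n$. By (2.1) with $w=0$, the sequence $\{\|x_n\|\}_{n\ge1}$ is nonincreasing and $x_{n+1}-x_n\to0$. Hence $z_n-x_n\to0$ and $\beta_n\|By_n\|=\|z_n-y_n\|\le\|z_n-x_{n+1}\|\to0$.

The graph of $B$ is a closed subspace, so every weak cluster point of $\{x_n\}$ lies in $\Omega$. Since $C_{n+1}$ contains the subspace $\Omega$, we have $x_{n+1}-x_n\perp\Omega$. Thus the only cluster point is $P_\Omega x_1$. ∎

### 3.1 The strong convergence for sectorial operators

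The next proof adapts Bruck's reflection argument for even convex functions [17].

**Theorem 3.1.** Assume (C1) and (P1). If $B$ is sectorial, then the sequence $\{x_n\}$ generated by Algorithm M converges strongly to $P_\Omega x_1$.

*Proof.* After translating by an element of $\Omega$, we may assume $P_\Omega x_1=0$. By Lemma 3.1, $q_n:=\langle By_n,y_n\rangle\to0$. So there are infinitely many $m$ such that $q_m\le q_i$ for every $i<m$ with $q_i>0$. For such an $m$, the point $w=-y_m/K$ satisfies
$$
\langle w-y_i,By_i\rangle\le\sqrt{q_iq_m}-q_i\le0\qquad(i<m).
$$
Thus $w\in C_m$, and (2.1) gives $\|x_m-w\|\le\|x_n-w\|$ for $1\le n\le m$. Equivalently,
$$
\|x_m\|^2+\tfrac2K\langle x_m,y_m\rangle\le\|x_n\|^2+\tfrac2K\langle x_n,y_m\rangle .
$$
Put $\ell=\lim\|x_n\|$. Letting $m\to\infty$ and then $n\to\infty$, Lemma 3.1 yields $(1+2/K)\ell^2\le\ell^2$. Hence $\ell=0$. ∎

### 3.2 The failure of strong convergence for skew-adjoint operators

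**Theorem 3.2.** Let $B=-B^*$ be compact and of infinite rank. Suppose that its nonzero singular values $s_1\ge s_2\ge\cdots$ satisfy $\inf_i s_{i+1}/s_i>0$, and let $0<\delta<1$. Then there are $x_1\ne0$ and parameters $\beta_n\ge1$ such that Algorithm M with $\alpha_n=0$ has the following properties.

1. $x_n\rightharpoonup0=P_\Omega x_1$, but $\|x_n\|\ge(1-\delta)\|x_1\|$ for all $n\ge1$.
2. $\|Bx_n\|\le n^{-1+o(1)}$.
3. $\beta_i=1$ for all but $O(\log n)$ of the indices $i\le n$.

By Lemma 2.1, the proximal point algorithm with the same $B$, $x_1$ and $\beta_n$ converges strongly.

As in Hundal's example [7], the iterates will follow circular arcs through successive coordinates with a summable loss of norm. Here, however, the algorithm must itself build the sets that guide it. The coordinates rotate at widely separated speeds. After half a turn, a coordinate meets a half-space recorded much earlier, and sliding along its boundary transfers the modulus of that coordinate to the next, slower one.

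**Notation.** For every large $k$, choose a singular value $\varepsilon_k\in[e^{-k^3-k},e^{-k^3}]$ and a unit vector $\mathbf e_k$ with $-B^2\mathbf e_k=\varepsilon_k^2\mathbf e_k$. Write $G=-B$ and $\mathrm i\mathbf e_k=G\mathbf e_k/\varepsilon_k$. The closed span of these vectors for $k\ge k_0$ reduces $B$, and an orbit starting there stays there.

We may therefore take $H$ to be the space of square-summable complex sequences $(x(k))_{k\ge k_0}$, with the real inner product, and
$$
(Gx)(k)=\mathrm i\varepsilon_kx(k),\qquad x_1(k)=1/k .
$$
Let $\Pi_k$ be the projection onto the coordinates $\le k$, and let $Q_k=I-\Pi_k$. For $a,b\in\mathbb C$ put $a\times b=\operatorname{Im}(\bar ab)$. Arguments are taken in $(-\pi/2,3\pi/2]$. Define the skew form
$$
\omega(y,x)=\langle Gy,x\rangle=\sum_k\varepsilon_k\,y(k)\times x(k).
$$
Then
$$
y_n=x_n+\beta_nGy_n,\qquad y_n(k)=\frac{x_n(k)}{1-\mathrm i\beta_n\varepsilon_k},\qquad C_{n+1}=\{x:\omega(y_i,x)\ge0\ \ \forall i\le n\}.
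$$
Finally, set
$$
\rho_k=\varepsilon_{k+1}/\varepsilon_k=e^{-3k^2+O(k)},\qquad h_k=e^{-\sqrt k},\qquad L_k=e^{2k^{3/2}} .
$$
Note that $\rho_k\le e^{-4k}\rho_{k-1}$ and $L_k/L_{k-1}\sim h_k^{-3}$.

In the construction, all implied constants are independent of $k$ and $k_0$. Each numerical inequality holds once $k$ exceeds an absolute threshold. We take $k_0$ beyond these thresholds and so large that $\|x_1\|\le1/10$. Then $\|y_n\|\le\|x_n\|\le1/10$ for all $n$.

**Lemma 3.2.** For any positive parameters $\beta_n$,
$$
\|x_{n+1}-y_n\|^2\le\operatorname{dist}(y_n,C_{n+1}).\tag{3.1}
$$
Moreover, $x_{n+1}-x_n=\sum_{i\le n}\lambda_{ni}Gy_i$ with $\lambda_{ni}\ge0$, and $\lambda_{nn}\ge\beta_n$ if $x_n\ne0$.

*Proof.* Let $\Delta\le1/10$ be the distance in (3.1). Applying (2.1) to the newest half-space gives
$$
\|x_{n+1}-y_n\|^2\le\|x_{n+1}-x_n\|^2-\|x_n-y_n\|^2\le(\|x_n-y_n\|+\Delta)^2-\|x_n-y_n\|^2\le\Delta .
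$$
The expansion of $x_{n+1}-x_n$ is the optimality condition for projection onto a polyhedral cone, which also gives $x_{n+1}-x_n\perp x_{n+1}$. Since $x_n\in C_n$ and $\omega(y_n,x_n)=-\beta_n\|Gy_n\|^2$,
$$
\beta_n^2\|Gy_n\|^2\le\|x_{n+1}-x_n\|^2=-\sum_{i\le n}\lambda_{ni}\omega(y_i,x_n)\le\lambda_{nn}\beta_n\|Gy_n\|^2 .\qquad∎
$$

**Lemma 3.3.** There are parameters $\beta_n$, indices $m_{k_0}<m_{k_0+1}<\cdots$ and vectors $v_k\in\operatorname{conv}\{y_i:i\le m_k\}$ such that the following hold for every $k\ge k_0$ and all $i\le m_k$.

**(a)** The number $r_k=|y_{m_k}(k)|$ satisfies
$$
\|y_{m_k}+r_k\mathbf e_k-Q_kx_1\|\le h_k,\qquad r_k^2\ge\|\Pi_kx_1\|^2\prod_{l=k_0}^k(1-65l^{-2}).
$$

**(b)** $1\le\beta_i\le1/\varepsilon_k$, $\ \|Q_k(y_i-x_1)\|\le\rho_k/h_k$, and $\operatorname{Re}y_i(k)\le1/k+h_k$.

**(c)** $\|v_k-Q_{k-1}x_1\|\le h_k$, $\ \|Gv_k\|\le e^{k^2}\varepsilon_k$, and $\omega(v_k,y_i)\ge-h_k\varepsilon_{k+1}$.

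**(d)** Put $N_k(x)=\max_{i\le m_k}\omega(x,y_i)$. For all $u,u'\in\Pi_kH$,
$$
\|Gu\|\le\frac{L_k}{\rho_k}N_k(u),\qquad|\omega(u,u')|\le\frac{e^{k^2}}{\varepsilon_{k+1}}N_k(u)N_k(u').
$$

Here (c) provides the half-space along which the next transfer takes place, and (d) says that the recorded half-spaces control the coordinates already used.

*Proof.* We argue by induction on $k$. Write
$$
j=k-1,\quad m=m_j,\quad r=r_j,\quad h=h_j,\quad \kappa=\rho_j/h,\quad d=h^{1/9}.
$$
For $k=k_0$, take $m=1$, $\beta_1=1$, $r=0$ and $\Pi_j=0$. Then $x_2=y_1$ and $\|y_1-x_1\|\le\varepsilon_k\le\kappa$, while (d) at level $j$ is trivial. Outside Step 2, nothing more is needed from level $j$.

**Step 1. Control of the used coordinates and choice of $v_k$.**

For $i\le m$ we have $\omega(\Pi_jx,y_i)=\omega(x,y_i)+\omega(y_i,Q_jx)$ and $|y_i(k)-1/k|\le\kappa$. Together with (d), this gives, for every $x\in H$,
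$$
0\le N_j(\Pi_jx)\le N_j(x)+\varepsilon_k\big(k^{-1}\operatorname{Im}x(k)+2\kappa\|Q_jx\|\big).\tag{3.2}
$$
Whatever the later parameters are, $N_j(x_n)\le0$ for $n>m$. Hence (3.2) and (d) imply
$$
\operatorname{Im}x_n(k)\ge-k\kappa,\qquad\|Gy_n\|\le\|Gx_n\|\le L_j\varepsilon_j\qquad(n>m).\tag{3.3}
$$

By Lemma 2.2, choose $v_k\in\operatorname{conv}\{y_i:i\le m\}$ with $\omega(v_k,y_i)\ge0$ for all $i\le m$. Then $\|Q_j(v_k-x_1)\|\le\kappa$. Applying (3.2) to $-v_k$ and using (d), we obtain
$$
N_j(-\Pi_jv_k)\le\kappa\varepsilon_k,\qquad\|G\Pi_jv_k\|\le L_j\varepsilon_k/h,\qquad\|\Pi_jv_k\|\le L_j\kappa .\tag{3.4}
$$
This proves the first two inequalities of (c) at level $k$.

If $v\in\operatorname{conv}\{y_i:i\le m\}$, $n>m$ and $\beta_n=1$, then (3.3) also gives
$$
\omega(v,y_n)=\omega(v,x_n)+\langle Gv,Gy_n\rangle\ge-L_j\varepsilon_j\|Gv\|.\tag{3.5}
$$

**Step 2. Transfer from coordinate $j$ to coordinate $k$.**

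We claim that there is $p>m$ with the following property. If $\beta_n=1$ for $m<n<p$ and $\vartheta=\arg x_p(k)$, then
$$
\begin{gathered}
|x_p(k)|\ge\sqrt{r^2+k^{-2}}-d,\qquad-4kd\le\vartheta\le\pi-\tfrac12k^{-2},\\
|y_i(k)|\ge\tfrac1{2k},\qquad-8kd\le\arg y_i(k)\le\vartheta+8kd\qquad(i<p).
\end{gathered}\tag{3.6}
$$
For $k=k_0$, take $p=2$. Now let $k>k_0$, so that $1/(2k)\le r\le1/10$ by (a).

*The arc.* Put $\nu=j/k$, $\chi=\sqrt{1+\nu^2}$ and $R=(k^{-1}+\nu r)/\chi$. Then $R\ge R/\chi\ge1/(2k)$. Define
$$
\mu(t)=r-\frac{\nu R}{\chi}(1-\cos t),\qquad\zeta(t)=\frac1k-\frac R\chi(1-\cos t)+\mathrm iR\sin t,
$$
$$
\Gamma(t)=-\mu(t)\mathbf e_j+\zeta(t)\mathbf e_k+Q_kx_1,\qquad Z(x)=\frac{\operatorname{Re}x(k)-\nu\operatorname{Re}x(j)}{\chi}+\mathrm i\operatorname{Im}x(k).
$$
The map $Z$ gives the coordinates along the orthonormal vectors $(\mathbf e_k-\nu\mathbf e_j)/\chi$ and $\mathrm i\mathbf e_k$. The curve $\Gamma$ moves only in these two directions, and $Z(\Gamma(t))=Re^{\mathrm it}$. In particular, $\mu^2+|\zeta|^2=r^2+k^{-2}$.

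The function $\mu$ vanishes at the point $T\in(0,\pi)$ given by
$$
1-\cos T=\frac{r(1+\nu^2)}{\nu(k^{-1}+\nu r)}\ge\frac1{2k},\qquad1+\cos T=\frac{2\nu k^{-1}-r(1-\nu^2)}{\nu(k^{-1}+\nu r)}\ge\frac1k .
$$
On $[0,T]$ we have $0\le\mu\le r$, hence $|\zeta|\ge1/k$. Also $\arg\zeta$ is nondecreasing, because
$$
\zeta\times\zeta'=R\big(k^{-1}\cos t+(R/\chi)(1-\cos t)\big)\ge0.
$$
Since $\sin T\ge1/(\sqrt2k)$ and $|\zeta(T)|\le1/3$, we have $T\le\pi-1/(2k)$ and $\arg\zeta(T)\le\pi-k^{-2}$.

*Feasible points near the arc.* For $t\in[0,T]$, put
$$
w(t)=-j\mu\,\Pi_kv_j+(\zeta+\nu\mu+\mathrm i\sqrt h)\mathbf e_k-\mathrm i\rho_j\nu(\operatorname{Im}\zeta)\mathbf e_j+Q_kx_1 .
$$
By (c), $\|j\Pi_kv_j-\mathbf e_j-\nu\mathbf e_k\|\le jh$, so $\|w(t)-\Gamma(t)\|\le2\sqrt h$. Using $\zeta+\nu\mu=\chi R\cos t+\mathrm iR\sin t$, we find for $\|y\|\le1$ that
$$
\omega(y,w(t))=j\mu\,\omega(v_j,y)+\varepsilon_k\big(\chi R\,Z(y)\times e^{\mathrm it}+\sqrt h\operatorname{Re}y(k)\big)+O(k\varepsilon_{k+1}).
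$$
The inequality $\omega(v_j,y_i)\ge-h\varepsilon_k$ holds for $i\le m$ by (c), and for $i>m$ with $\beta_i=1$ by (3.5). For all these indices,
$$
\varepsilon_k^{-1}\omega(y_i,w(t))\ge\chi R\,Z(y_i)\times e^{\mathrm it}+\sqrt h\operatorname{Re}y_i(k)-kh.\tag{3.7}
$$
If $i\le m$, then (b) gives $\operatorname{Re}Z(y_i)\ge-2h$, $|\operatorname{Im}Z(y_i)|\le h$ and $\operatorname{Re}y_i(k)\ge1/(2k)$. The right side of (3.7) is then positive, so $w(t)\in C_{m+1}$.

If $i>m$ and $\beta_i=1$, then $\|y_i-x_i\|\le h$ by (3.3), and (3.7) shows that
$$
Z(x_i)\times e^{\mathrm it}\ge h^{1/3}\quad\Longrightarrow\quad\omega(y_i,w(t))\ge0.\tag{3.8}
$$

*The iterates follow the arc.* Let $S=\lceil h^{-1/4}\rceil$, $t_l=lT/S$ and $\phi_n=\arg Z(x_n)$. Start from $(n,l)=(m+1,0)$ and repeat the following rule.

- If $\phi_n\le t_l-h^{1/4}$, perform one iteration with $\beta_n=1$ and increase $n$ by one.
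- Otherwise, increase $l$ by one if $l<S$, and stop if $l=S$.

We show inductively that $D:=\|x_n-w(t_l)\|^2\le C(l+1)\sqrt h$ for an absolute constant $C$. This bound implies
$$
\|x_n-\Gamma(t_l)\|\le d,\qquad|Z(x_n)|\ge\tfrac1{4k},\qquad|\phi_n-t_l|\le4kd.\tag{3.9}
$$
Initially, (a) gives $\|y_m-w(0)\|\le3\sqrt h$, so $D=O(\sqrt h)$ by (3.1).

In the first case of the rule, every $i$ with $m<i\le n$ satisfies
$$
h^{1/4}\le t_l-\phi_i\le T+4kd\le\pi-h^{1/4}.
$$
By (3.8) and (3.9), $w(t_l)\in C_{n+1}$. Hence $D$ does not increase, by (2.1).

In the second case, $t_{l+1}-\phi_n\le5h^{1/4}$. Therefore
$$
\|x_n-\Gamma(t_{l+1})\|^2-\|x_n-\Gamma(t_l)\|^2=2R|Z(x_n)|\int_{t_l-\phi_n}^{t_{l+1}-\phi_n}\sin s\,ds\le5\pi\sqrt h .
$$
Since $\|w-\Gamma\|\le2\sqrt h$, the quantity $D$ increases by at most $O(\sqrt h)$. This proves the bound on $D$.

The procedure stops. Otherwise $\beta_n=1$ for all $n>m$, and Lemma 3.1 would give $x_n\rightharpoonup0$, contradicting $|x_n(k)|\ge1/k-d$.

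Let $p$ be the final value of $n$. Then $\|x_p-\Gamma(T)\|\le d$. Moreover, each $y_i(k)$ with $i<p$ lies within $2d$ of $\zeta([0,T])$. The properties of $\zeta$ now give (3.6).

**Step 3. Rotation of coordinate $k$.**

Put $\psi=(\pi-\vartheta)/k^2\in[\frac12k^{-4},4k^{-2}]$ and $M=p+k^2-1$. For $p\le n<M$, choose $\beta_n=\varepsilon_k^{-1}\tan\psi$. With $\eta=e^{-2k^2}$, we then have
$$
y_n(k)=(\cos\psi)e^{\mathrm i\psi}x_n(k),\qquad\|\Pi_jy_n\|\le\rho_j/\psi\le\eta .
$$
We claim that
$$
\|x_{n+1}-y_n\|\le2e^{-k^2}\qquad(p\le n<M).\tag{3.10}
$$
Suppose this holds for the indices before $n$. Then
$$
y_i(k)=\big((\cos\psi)e^{\mathrm i\psi}\big)^{i-p+1}x_p(k)+O(k^2e^{-k^2})\qquad(p\le i\le n).\tag{3.11}
$$
By (3.6) and (3.11), all $i\le n$ satisfy $|y_i(k)|\ge1/(2k)$ and $0\le\arg y_n(k)-\arg y_i(k)\le\pi-\psi/2$. Hence the vector $w=e^{\mathrm i\eta}y_n(k)\mathbf e_k+Q_ky_n$ satisfies
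$$
\omega(y_i,w)\ge\varepsilon_k\Big(\frac{\sin\eta}{4k^2}-\rho_k\Big)\ge0\qquad(i\le n).
$$
So $w\in C_{n+1}$. Since $\|w-y_n\|\le2\eta$, (3.1) proves (3.10). In particular,
$$
\arg x_M(k)=\pi-\psi+O(k^3e^{-k^2}),\qquad\|\Pi_jx_n\|\le3e^{-k^2}\quad(p<n\le M).\tag{3.12}
$$

**Step 4. The last parameter of the stage.**

We always have $\|G\Pi_jJ^B_\beta x\|\le\|\Pi_jx\|/\beta$. Thus (3.4) shows that, for $y=J^B_\beta x$ with $\|x\|\le1$ and $\beta\varepsilon_k\ge\psi/2$,
$$
\omega(v_k,y)=\varepsilon_k\big(k^{-1}\operatorname{Im}y(k)+O(e^{-k^2})\big).\tag{3.13}
$$
Take $x=x_M$. By (3.12), this quantity is positive when $\beta\varepsilon_k=\tan(\psi/2)$, and it is less than $-k^{-7}\varepsilon_k$ when $\beta\varepsilon_k=\tan2\psi$. Choose $\beta_M$ between these two values so that
$$
\omega(v_k,y_M)=-h_k\varepsilon_{k+1},\tag{3.14}
$$
and set $m_k=M$. All parameters chosen so far lie in $[1,1/\varepsilon_k]$. By (3.12),
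$$
\|G\Pi_jy_n\|\le e^{-k^2/2}\varepsilon_k\qquad(n=M-1,M).\tag{3.15}
$$

By (3.13) and (3.14), $y_M(k)=-r_k+O(ke^{-k^2})$. Furthermore, (3.6), (3.10), (3.11) and $(\cos2\psi)^{2k^2}\ge1-64k^{-2}$ give
$$
r_k^2\ge(1-65k^{-2})(r^2+k^{-2}).
$$
This proves the second inequality of (a).

The last inequality of (c) holds for $i\le m$ by the choice of $v_k$, for $m<i<p$ by (3.5), for $p\le i<M$ by (3.11) and (3.13), and for $i=M$ by (3.14).

**Step 5. The slower coordinates have hardly moved.**

For $i<M$ we have $|y_i(k)|\ge1/(2k)$ and $\arg y_i(k)\in[-\psi/4,\pi-3\psi/4]$. So the unit vector $a=e^{\mathrm i(\pi-\psi/2)}\mathbf e_k$ satisfies
$$
\omega(y_i,a)\ge k^{-6}\varepsilon_k\qquad(i<M).\tag{3.16}
$$
Pairing $x_M-x_1=\sum_{n<M}\sum_{i\le n}\lambda_{ni}Gy_i$ with $a$ gives
$$
\sum_{n<M}\sum_{i\le n}\lambda_{ni}\le k^6/\varepsilon_k.\tag{3.17}
$$
Hence, for $n\le M$, the vector $y_n-x_1$ is a nonnegative combination of $Gy_1,\dots,Gy_n$ with total weight at most $(k^6+1)/\varepsilon_k$. It follows that
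$$
\|Q_k(y_n-x_1)\|\le(k^6+1)\rho_k\le\rho_k/h_k .
$$

For $i<M$, we have $\operatorname{Im}y_i(k)\ge-2k\kappa$, by (b) at level $j$, (3.3) and (3.11). Since $\operatorname{Re}(Gy_i)(k)=-\varepsilon_k\operatorname{Im}y_i(k)$, we get
$$
\operatorname{Re}y_n(k)\le1/k+2k(k^6+1)\kappa\le1/k+h_k\qquad(n<M).
$$
Also $\operatorname{Re}y_M(k)<0$. This proves (b). Together with (3.12) and Step 4, it proves the first inequality of (a).

**Step 6. Proof of (d).**

Let $u\in\Pi_kH$, and put
$$
\xi=\varepsilon_k^{-1}\max\{N_k(u),0\},\qquad g=\varepsilon_k^{-1}N_j(\Pi_ju),\qquad E=\xi+e^{-k^2/3}g .
$$
By (3.2) and (d) at level $j$,
$$
0\le g\le\xi+|\operatorname{Im}u(k)|+2\kappa|u(k)|,\qquad\|\Pi_ju\|\le L_jg.\tag{3.18}
$$
Each $y\in\{v_k,y_{M-1},y_M\}$ satisfies $\omega(y,u)\ge-\varepsilon_k\xi$ and
$$
|\omega(\Pi_jy,\Pi_ju)|\le\varepsilon_ke^{-k^2/3}g.
$$
For $y_{M-1}$ and $y_M$, the last bound follows from (3.15) and (3.18). For $v_k$, it follows from (3.4) and the second inequality of (d) at level $j$. So the numbers $q_1=v_k(k)$, $q_2=y_{M-1}(k)$ and $q_3=y_M(k)$ satisfy
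$$
q_l\times u(k)\ge-E\qquad(l=1,2,3).\tag{3.19}
$$

We next show that these three numbers surround the origin. We have $|q_1-1/k|\le\kappa$. The numbers $q_2,q_3$ have modulus at least $1/(2k)$, and their arguments are $\pi-\psi$ and $\pi$ up to $O(k^3e^{-k^2})$. Hence $q_1\times q_2\ge k^{-7}$ and $q_2\times q_3\ge k^{-7}$.

In (3.14), the coordinates below $k$ contribute at most $L_j\kappa e^{-k^2/2}\varepsilon_k$ in modulus, by (3.4) and (3.15). The coordinates above $k$ contribute at most $2\kappa\varepsilon_{k+1}$, because $\omega$ is skew and $\|Q_k(y_M-v_k)\|\le2\kappa$. Both contributions are $o(h_k\varepsilon_{k+1})$. Therefore $q_3\times q_1\ge h_k\rho_k/2$.

Take the cross product with $u(k)$ in the identity
$$
(q_2\times q_3)q_1+(q_3\times q_1)q_2+(q_1\times q_2)q_3=0 .
$$
Its coefficients lie in $(0,1]$, so (3.19) gives
$$
|q_1\times u(k)|\le2k^7E,\qquad|q_2\times u(k)|\le\frac{4E}{h_k\rho_k}.
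$$
Cramer's rule and $|q_1-1/k|\le\kappa$ then yield
$$
|u(k)|\le\frac{k^8E}{h_k\rho_k},\qquad|\operatorname{Im}u(k)|\le2k^8E+k\kappa|u(k)|.
$$
Since $1\le\kappa/(h_k\rho_k)\le e^{O(k)}$, (3.18) gives $g\le e^{O(k)}E$. Thus $E\le\xi+E/2$, that is, $E\le2\xi$. Substituting back,
$$
|u(k)|\le\frac{2k^8\xi}{h_k\rho_k},\qquad g+|\operatorname{Im}u(k)|\le\frac{k^{10}\kappa\xi}{h_k\rho_k}\le e^{O(k)}\xi.\tag{3.20}
$$
Consequently,
$$
\|Gu\|\le\frac{L_j}{\rho_j}\varepsilon_kg+\varepsilon_k|u(k)|\le\frac{2k^{10}L_j}{h\,h_k\rho_k}\,\varepsilon_k\xi\le\frac{L_k}{\rho_k}\,\varepsilon_k\xi .
$$
In particular, $\xi=0$ forces $u=0$. So $\varepsilon_k\xi=N_k(u)$, and the first inequality of (d) follows.

For a second vector $u'\in\Pi_kH$, with corresponding numbers $\xi'$ and $g'$, (d) at level $j$ and (3.20) give
$$
\begin{aligned}
|\omega(u,u')|&\le\varepsilon_k\big(e^{j^2}gg'+|u(k)||\operatorname{Im}u'(k)|+|\operatorname{Im}u(k)||u'(k)|\big)\\
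&\le\varepsilon_k\xi\xi'e^{O(k)}\big(e^{j^2}+\rho_k^{-1}\big)\le e^{k^2}\varepsilon_k\xi\xi'/\rho_k .
\end{aligned}
$$
This is the second inequality of (d), and the induction is complete. ∎

*Proof of Theorem 3.2.* Use the parameters of Lemma 3.3. Since $\beta_n\ge1$ and $x_1\perp\Omega$, Lemma 3.1 gives $x_n\rightharpoonup0$. The norms $\|x_n\|$ are nonincreasing and $\|x_{m_k}\|\ge r_k$. Letting $k\to\infty$ in (a), we get
$$
\|x_n\|^2\ge\Big(1-\frac{65}{k_0-1}\Big)\|x_1\|^2\qquad(n\ge1).
$$
This proves assertion 1 when $k_0$ is large.

Next, Lemma 3.2 gives $\lambda_{nn}\ge1$, so (3.17) implies $m_k\le1+k^6/\varepsilon_k$. For $m_{k-1}<n\le m_k$, (3.3) therefore gives
$$
\|Bx_n\|\le e^{-k^3+O(k^2)}\le n^{-1+o(1)},
$$
which is assertion 2.

Finally, consider stage $k>k_0$, with the notation of Lemma 3.3. For $m<n<p$, (3.16) shows that $x_n+k^6\varepsilon_k^{-1}\|Gy_n\|^2a\in C_{n+1}$. By (3.3),
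$$
\|x_{n+1}-x_n\|\le k^6L_j^2\varepsilon_j^2/\varepsilon_k=e^{-k^3+O(k^2)}.
$$
On the other hand, $\|x_p-x_{m+1}\|\ge r-2d\ge1/(4k)$ by (3.9). Hence $p\ge e^{k^3-O(k^2)}$. Stage $k$ uses at most $k^2$ parameters different from $1$, all with index at least $p$. Summing over the stages proves assertion 3. ∎

**Remark 3.1.** The data in Theorem 3.2 satisfy all the hypotheses of [1, Theorem 3.3], for any $\sigma_n\in(0,2)$. That statement is therefore false, even for linear operators and with the added condition $\beta_n\ge1$.

**Remark 3.2.** Let $0\le\theta\le\pi/2$, and consider the operators satisfying (C1) whose numerical range lies in the closed sector of half-angle $\theta$. By Theorems 3.1 and 3.2, Algorithm M converges strongly for all these operators, all initial points and all parameters satisfying (P1) if and only if $\theta<\pi/2$.

## 4 Theoretical applications

Let $V:\mathcal X\to\mathcal Y$ be a bounded linear operator between real Hilbert spaces, and let $b$ belong to its range. We compare two formulations of the equation $Vf=b$, both with $A=I$ and $B_1=0$. In each case, translation by a solution reduces the problem to the linear setting of Section 3.

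### 4.1 Split saddle point problem

The saddle operator of $L(f,g)=\langle Vf-b,g\rangle$ is $B_2(f,g)=(V^*g,\,b-Vf)$. Its linear part is skew-adjoint and has the nonzero singular values of $V$, each repeated twice. Theorem 3.2 gives the following.

**Corollary 4.1.** Suppose that $V$ is compact, of infinite rank, and $\inf_is_{i+1}(V)/s_i(V)>0$. Then, for some initial point and some $\beta_n\ge1$, Algorithm M with $\alpha_n=0$ converges weakly but not strongly to a saddle point of $L$.

This covers singular values comparable to $i^{-c}$ or to $e^{-ci}$, for any $c>0$. An example is the integration operator $(Vf)(t)=\int_0^tf(s)\,ds$ on $L^2(0,1)$, for which $s_i=2/((2i-1)\pi)$.

### 4.2 Split minimization problem

The gradient of $\frac12\|Vf-b\|^2$ is $B_2f=V^*(Vf-b)$. Its linear part is self-adjoint and monotone, so Theorem 3.1 applies.

**Corollary 4.2.** For every bounded $V$ and all parameters satisfying (P1), Algorithm M converges strongly to the solution of $Vf=b$ nearest to $x_1$.

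## 5 Conclusion

For a linear maximal monotone operator, the moving-anchor shrinking projection algorithm always converges weakly to the nearest solution, and it converges strongly when the operator is sectorial. For skew-adjoint operators, the stored half-spaces can carry almost the whole norm of the iterate into ever slower modes, although the residual decays like $n^{-1+o(1)}$ or faster.

The counterexample uses zero inertia and a sparse, unbounded subsequence of resolvent parameters. Whether strong convergence can also fail for a linear operator when $\beta_n$ is constant remains open.
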